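# Global Controllability of Spacecraft with Stuck Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thruster that is stuck open can leave a spacecraft unable to produce zero torque, so that the classical controllability tests no longer apply. This article determines exactly which failures leave a free-floating rigid spacecraft globally controllable in position, attitude and both velocities, when maneuver time and spin rate are unrestricted. The result covers every inertia matrix and every known, constant, compact convex set of body-fixed forces and torques. The spacecraft is controllable if and only if it can be detumbled from every spin and its force is not a fixed multiple of its torque. Detumbling is decided by an elementary sign condition and, for three distinct moments of inertia, by the positivity of four explicit one-parameter integrals. For one reversible torque about the major or minor axis, the limit on a constant bias is, after scaling by the inertia, the Goemans–Williamson constant $0.8785\ldots$

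## I. Introduction

A spacecraft with failed thrusters can only be serviced or removed safely if it can still be steered. A valve that sticks open is a severe case: it applies a permanent force and torque, and the vehicle may spin rapidly by the time the fault is identified. The question that precedes any controller design is therefore which failures are recoverable at all.

For the attitude, the answer is classical when the torques are reversible. Bonnard [1] and Crouch [2] gave necessary and sufficient conditions; see also [3], [4]. Their method has been extended to multidimensional bodies [5], central gravitational fields [6] and mechanical systems with symmetry [7]. It relies on the recurrence of the unforced motion, which is generally lost under a bias torque that cannot be cancelled. For one-sided inputs, there are local sufficient conditions [8] and global results for planar bodies [9]. Fault-tolerant layouts in three dimensions are designed with sufficient conditions [10].

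Controllers for faulty spacecraft include the predictive scheme of [11] and the resilient tracking method of [12]. The starting point of this article is the work of Stöckner, Roque, Charitidou and Dimarogonas [13], who absorb an uncancelled force by flying a small orbit around the reference. They require a torque-free force along a principal axis in the interior of the input set, and their guarantee applies to initial states at which their optimization problem is feasible. This leaves open what can be done when the torque cannot be cancelled, when few thrusters remain, or when the initial spin is large.

In this work, global controllability is characterized for the dynamics and failure model of [13], with no further assumption on the remaining inputs. Theorem 1 gives an explicit criterion for detumbling, including all boundary cases. Theorem 2 shows that control of all twelve states has exactly one further obstruction. To the best of our knowledge, no necessary and sufficient condition for general biased torque sets was available, even for the angular velocity alone. One of the obstructions is a region of high spin in which every input leads to unbounded spin-up, although the Lie rank condition holds everywhere. Conversely, a stuck thruster can help: for a nonspherical body, one stuck and one working thruster, suitably placed, control the full state.

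The proofs borrow averaging over the torque-free motion [14], the description of averaged control systems by support functions [15], and a semigroup argument on $SE(3)$ [16]. The constant in Corollary 1 is known from the approximation of maximum cuts [17].

*Notation.* The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $a^\times b=a\times b$. The interior, relative interior and boundary of a set are denoted by $\operatorname{Int}$, $\operatorname{ri}$ and $\partial$. The support function of a compact set is $\sigma_{\mathcal W}(n)=\max_{w\in\mathcal W}n\cdot w$. A function *takes both signs* if it has a strictly positive and a strictly negative value. The letter $C$ denotes positive constants that may change from line to line.

## II. Background

Consider the rigid spacecraft

$$
\dot p=v,\qquad m\dot v=Rf,\qquad \dot R=R\omega^\times,\qquad \dot h=h\times\omega+\tau. \tag{1}
$$

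Here $p,v\in\mathbb R^3$ are the position and velocity, $R\in SO(3)$ maps body to inertial coordinates, and $h=J\omega$ is the angular momentum in the body frame. The mass $m>0$ and the inertia $J=\operatorname{diag}(J_1,J_2,J_3)$, $0<J_1\le J_2\le J_3$, are constant. The body is *triaxial*, *axisymmetric* or *spherical* if $J$ has three, two or one distinct eigenvalues.

The input $u=(f,\tau)$ is measurable and takes values in a nonempty compact convex set $\mathcal U\subset\mathbb R^6$. In [13], $\mathcal U$ is the image under an allocation matrix of a product of intervals $[0,f^{\max}]$, one per working thruster, and points $\{f_i^{\rm fault}\}$, one per failed thruster. We require neither $0\in\mathcal U$ nor $\operatorname{Int}\mathcal U\neq\emptyset$.

Let $\mathcal T$ be the projection of $\mathcal U$ onto the torques. The last equation in (1) is the Euler system

$$
\dot h=Q(h)+\tau,\qquad Q(h)=h\times J^{-1}h,\qquad \tau\in\mathcal T. \tag{2}
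$$

Since $h\cdot Q(h)=0$, the norm of $h$ changes at a bounded rate and solutions exist for all time.

A system is *controllable* if every state can be steered to every state in finite time. The spacecraft is *detumblable* if every state of (2) can be steered to $0$. If $h(t)$ solves (2), then so does $-h(-t)$, with input $\tau(-t)$. Hence

$$
h \text{ can be steered to } h' \iff -h' \text{ can be steered to } -h. \tag{3}
$$

In particular, the spacecraft is detumblable if and only if (2) is controllable.

**Problem 1.** Determine all pairs $(J,\mathcal U)$ for which (1) is controllable.

We use four standard facts [3, Chs. 5 and 8], [4]. They concern analytic control-affine systems on a connected manifold, with complete vector fields and a compact convex input set. The *rank condition* holds at a point if the constant-input fields and their iterated brackets span the tangent space there.

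- **(F1) Orbit theorem.** The points obtained from a given point by forward and backward flows of these fields form an immersed analytic submanifold. Its tangent spaces are spanned by the fields and their brackets.
- **(F2) Krener's theorem.** If the rank condition holds at the initial point, there is a piecewise constant input whose endpoint has surjective differential with respect to the durations of the pieces. In particular, the reachable set has nonempty interior.
- **(F3) Recurrence.** Suppose that the rank condition holds everywhere, and that for some constant input in the relative interior of the input set the periodic points, equilibria included, are dense. Then the system is controllable.
- **(F4) Extreme inputs.** A controllable system remains controllable with piecewise constant inputs whose values are extreme points of the input set.

## III. Controllability Conditions

This section brings the triaxial Euler system to a normal form and then states the two conditions that decide detumbling.

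### A. Normalized dynamics

For a triaxial body, let $d_1=J_1^{-1}-J_2^{-1}$, $d_3=J_2^{-1}-J_3^{-1}$ and

$$
\Lambda=\operatorname{diag}\Big(\sqrt{d_1(d_1+d_3)},\ -\sqrt{d_1d_3},\ \sqrt{d_3(d_1+d_3)}\Big).
$$

With $\xi=\Lambda h$ and $w=\Lambda\tau\in\mathcal W:=\Lambda\mathcal T$, system (2) becomes

$$
\dot\xi=(\xi_2\xi_3,\ -\xi_1\xi_3,\ \xi_1\xi_2)+w. \tag{4}
$$

We also use $x=(\xi_1+\xi_3)/2$, $y=\xi_2$, $z=(\xi_1-\xi_3)/2$, and define $w_x,w_y,w_z$ in the same way. Then

$$
\dot x=yx+w_x,\qquad \dot y=z^2-x^2+w_y,\qquad \dot z=-yz+w_z. \tag{5}
$$

The quantities $\rho=\sqrt{x^2+y^2+z^2}$ and $K=xz$ satisfy

$$
|\dot\rho|\le C,\qquad \dot K=w_xz+w_zx. \tag{6}
$$

The planes $x=0$ and $z=0$ divide the state space into four wedges. The sign changes of $x$ and $z$, applied to both state and input, preserve the form of (5) and permute the wedges. They form the group

$$
\mathcal S=\{\,w\mapsto(\epsilon w_1,w_2,\epsilon w_3),\ \ w\mapsto(\epsilon w_3,w_2,\epsilon w_1)\ :\ \epsilon=\pm1\,\}.
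$$

The *mirror map* $(x,y,z)\mapsto(z,-y,x)$ also preserves the form of (5).

Let $\mathcal P=\{x\ge0,\ z\ge0\}$. The torque-free orbits in $\operatorname{Int}\mathcal P$ are

$$
\xi=\lambda\,(\Delta_k,\ k\cos\varphi,\ k\sin\varphi),\qquad \Delta_k=\sqrt{1-k^2\cos^2\varphi},\qquad \dot\varphi=\lambda\Delta_k. \tag{7}
$$

The parameters $\lambda=\sqrt{\xi_1^2+\xi_2^2}$ and $k=\sqrt{\xi_2^2+\xi_3^2}/\lambda\in[0,1)$ are first integrals of the free motion. The value $k=0$ is a pure spin, and $K/\rho^2=(1-k^2)/(2+2k^2)$ tends to $0$ as $k\to1$.

### B. Sign and flux conditions

**Condition 1 (signs).** The statement matching the inertia holds.

- *Triaxial:* each of $w_1+w_3$ and $w_1-w_3$ takes both signs on $\mathcal W$, and $\mathcal W$ is not contained in a coordinate axis.
- *Axisymmetric with symmetry axis $e$:* $e\cdot\tau$ takes both signs on $\mathcal T$, and $\mathcal T\not\subset\mathbb Re$.
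- *Spherical:* $0\in\operatorname{Int}\mathcal T$.

For a triaxial body and $k\in[0,1)$, define

$$
n_k(\varphi)=\Big(-k,\ \frac{(1-k^2)\cos\varphi}{\Delta_k},\ \frac{\sin\varphi}{\Delta_k}\Big),\qquad
\Phi_{\mathcal W}(k)=\frac1{2\pi}\int_0^{2\pi}\sigma_{\mathcal W}\big(n_k(\varphi)\big)\,d\varphi. \tag{8}
$$

**Condition 2 (flux).** $\Phi_{S\mathcal W}(k)>0$ for all $S\in\mathcal S$ and all $k\in(0,1)$.

For $k>0$ we have $\nabla k=(\Delta_k/\lambda)\,n_k$. At high spin, the largest increase of $k$ in one revolution is therefore $2\pi\Phi_{\mathcal W}(k)/\lambda^2$, to leading order. Condition 2 says that the input can widen the wobble around each of the four stable spin directions, at every amplitude.

## IV. Theoretical Analysis

We show that the conditions are necessary in Sec. IV-A and sufficient for detumbling in Secs. IV-B and IV-C. Sec. IV-D treats the remaining states and gives the main results. All proofs are in the Appendix.

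### A. Obstructions

**Lemma 1.** If the spacecraft is detumblable, then Condition 1 holds.

A failure of the flux condition creates a trap, even if the flux only touches zero.

**Lemma 2.** Let the body be triaxial, let Condition 1 hold, and suppose that $\Phi_{\mathcal W}(k_0)\le0$ for some $k_0\in(0,1)$. Let $B(\xi)=k_0^2(\xi_1^2+\xi_2^2)-\xi_2^2-\xi_3^2$. There is $B_0>0$ such that every solution of (4) with $\xi_1(0)>0$ and $B(\xi(0))\ge B_0$ satisfies $\xi(t)\ne0$ for all $t\ge0$ and $\|\xi(t)\|\to\infty$.

### B. Rank condition and recurrence

Let $Q(\cdot,\cdot)$ be the symmetric bilinear map with $Q(h,h)=Q(h)$. Let $\mathcal V$ be the smallest subspace that contains $\mathcal T-\mathcal T$ and is closed under this map.

**Lemma 3.** Under Condition 1, one of the following holds.

(a) $\mathcal V=\mathbb R^3$.

(b) $\mathcal T$ is a segment of positive length parallel to a principal axis $e$, the moment of inertia about $e$ is strictly the smallest or strictly the largest, and $\mathcal T\not\subset\mathbb Re$.

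In both cases (2) satisfies the rank condition everywhere.

The next lemma collects the cases that the method of [1], [2] settles.

**Lemma 4.** Let Condition 1 hold. If the body is not triaxial, or if it is triaxial and $\operatorname{ri}\mathcal W$ meets $\mathbb Re_2$, then (2) is controllable.

### C. Recovery maneuver

In this subsection the body is triaxial, Conditions 1 and 2 hold, and $\operatorname{ri}\mathcal W$ does not meet $\mathbb Re_2$.

By separation, some function $c_1w_x+c_2w_z$ is positive on $\operatorname{ri}\mathcal W$. Condition 1 forces $c_1c_2\neq0$. After applying an element of $\mathcal S$, we may assume $c_1,c_2>0$. By Condition 1, $\operatorname{ri}\mathcal W$ contains a point with $w_x<0$ and a point with $w_z<0$. The segment joining them contains five inputs

$$
w^{-+},\quad w^{0+},\quad w^{++},\quad w^{+0},\quad w^{+-}, \tag{9}
$$

whose superscripts are the signs of $(w_x,w_z)$. The mirror map preserves $\mathcal P$ and this list of sign patterns.

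The maneuver has three stages. It enters the wedge favored by the bias, moves to its boundary at high spin, and ends at a prescribed spin about the intermediate axis.

**Lemma 5.** Every state of (5) can be steered to $\mathcal P$.

**Lemma 6.** Every state in $\mathcal P$ can be steered to points of $\partial\mathcal P$ with arbitrarily large $\rho$.

**Lemma 7.** A state that can be steered to points of $\partial\mathcal P$ with arbitrarily large $\rho$ can be steered to $(0,y,0)$ for every $y$ with $|y|$ sufficiently large.

By (3), two such maneuvers can be joined, the second one reversed.

### D. Global controllability

If $f=\kappa\tau$ on $\mathcal U$, then $mv-\kappa Rh$ is conserved. The following lemma excludes every other analytic conservation law of this type.

**Lemma 8.** Let Condition 1 hold, and let $F$ be an analytic $\mathbb R^3$-valued function near $h=0$. Suppose that for every $\tau\in\mathcal T$ the vector

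$$
DF(h)\big(Q(h)+\tau\big)+J^{-1}h\times F(h) \tag{10}
$$

is independent of $h$. Then $F(h)=\kappa h$ near $0$ for some $\kappa\in\mathbb R$, and (10) equals $\kappa\tau$.

We can now solve Problem 1.

**Theorem 1.** Let $\mathcal T$ be nonempty, compact and convex. A triaxial spacecraft is detumblable if and only if Conditions 1 and 2 hold. An axisymmetric or spherical spacecraft is detumblable if and only if Condition 1 holds.

**Theorem 2.** Let $\mathcal U$ be nonempty, compact and convex. System (1) is controllable if and only if the spacecraft is detumblable and there is no $\kappa\in\mathbb R$ such that $f=\kappa\tau$ for all $(f,\tau)\in\mathcal U$. For a controllable thruster layout, it suffices to switch each working thruster between $0$ and $f^{\max}$ finitely many times.

The flux has a closed form for one reversible torque along an extreme principal axis.

**Corollary 1.** Let the body be triaxial and $\{i,j\}=\{1,3\}$. Let $\mathcal T=\{\tau^\circ+se_j:|s|\le\mu\}$, where $\mu>0$ and $\tau^\circ\perp e_j$. The spacecraft is detumblable if and only if $\tau^\circ\ne0$ and

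$$
\frac{\sqrt{d_i}\,|\tau_i^\circ|}{\sqrt{d_j}\,\mu}<\alpha_{\rm GW}:=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta}=0.8785\ldots \tag{11}
$$

Thus some bias is needed, and the bias about the intermediate axis may be arbitrarily large. The sign condition alone would allow ratios up to $1$ in (11).

**Corollary 2.** If all failed thrusters deliver zero thrust, one working thruster never makes (1) controllable. For every nonspherical body, there is a layout of one working thruster and one thruster stuck open for which (1) is controllable.

## V. Numerical Results

We evaluate the criteria for the sixteen-thruster spacecraft of [13], numbering the thrusters by the columns of its allocation matrix. Its ordered moments of inertia are $0.2$, $0.25$ and $0.3\ \mathrm{kg\,m^2}$, so $d_1/d_3=3/2$. Only thrusters 13–16 act about the minor axis, with lever arm $12$ cm. Only thrusters 1–8 act about the major axis, with lever arm $5$ cm.

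In the table, thrust levels are fractions of $f^{\max}$, and unlisted thrusters are stuck at zero.

| Case | Working | Stuck open (level) | Ratio in (11) | System (1) |
|---|---|---|---|---|
| A | 1–12 | 14 (1) | 0.735 | controllable |
| B | 1–12 | 14 (1), 15 (1) | 1.470 | not controllable |
| C | 14 | 13 (0.5), 1 (1) | 0.680 | controllable |
| D | 14 | 13 (0.5), 1 (1), 4 (0.4) | 0.953 | not controllable |

Zero torque is unavailable in all four cases, so none satisfies Assumption 1 of [13].

*Twelve working thrusters.* In case A, the groups $\{2,3,6,7\}$ and $\{1,4,5,8\}$ produce a segment in $\mathcal T$ to which Corollary 1 applies, with $j=3$. In case B, the bias exceeds the scaled authority about the major axis, and Condition 1 fails.

*One working thruster.* In cases C and D, Corollary 1 applies to $\mathcal T$ itself, with $j=1$. Case C remains controllable with fifteen failed thrusters. Case D satisfies Condition 1, but by Lemma 2 it has initial spins that diverge under every input.

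In cases A and C the force is not a multiple of the torque, so Theorem 2 applies.

## VI. Conclusions and Future Work

Global controllability of a free-floating rigid spacecraft under known, constant thruster failures is decided by a sign condition, a flux condition and one conservation law. The characterization holds for every inertia matrix and every thruster layout. It concerns the existence of open-loop maneuvers, which may be long and pass through high spin rates. Feedback laws for the recoverable failures, and the effect of limits on spin and propellant, remain to be studied.

## VII. Appendix: Proofs

Lemmas 2 and 6 use the following estimate. Fix $\bar k<1$, and start (4) at a point (7) with $k\le\bar k$ and $\lambda$ large. Let $\xi^\circ(t)$ be the free motion from this point. A *revolution* is the time interval $[0,t_*]$ in which its angle $\varphi$ advances by $2\pi$. We have $2\pi/\lambda\le t_*\le C/\lambda$.

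In the variables $\xi/\lambda$ and $\lambda t$, the input of (4) is multiplied by $\lambda^{-2}$ and a revolution has bounded length. Gronwall's inequality gives, uniformly in the input and the initial point,

$$
\xi(t)=\xi^\circ(t)+\xi^1(t)+O(\lambda^{-3}),\qquad \xi^1(t)=O(\lambda^{-1}),\qquad 0\le t\le t_*. \tag{12}
$$

Here $\xi^1$ solves the linearization along $\xi^\circ$ with forcing $w$ and $\xi^1(0)=0$. In particular, one revolution changes $\lambda$ by $O(\lambda^{-1})$. For any infinite sequence of consecutive revolutions of this kind,

$$
\lambda_n^2\le\lambda_0^2+Cn,\qquad\text{hence}\qquad \sum_n\lambda_n^{-2}=\sum_n\lambda_n^{-1}=\infty. \tag{13}
$$

### Proof of Lemma 1

Let the body be triaxial. If $w_x\ge0$ on $\mathcal W$, then (5) preserves $x>0$, so the origin cannot be reached from there. The cases $w_x\le0$, $w_z\ge0$ and $w_z\le0$ are the same, and they cover $\mathcal W\subset\mathbb Re_2$. If $\mathcal W\subset\mathbb Re_1$, then $\xi_2^2+\xi_3^2$ is conserved. If $\mathcal W\subset\mathbb Re_3$, then $\xi_1^2+\xi_2^2$ is conserved.

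For an axisymmetric body, $e\cdot\dot h=e\cdot\tau$, so $e\cdot h$ is monotone unless $e\cdot\tau$ takes both signs. If $\mathcal T\subset\mathbb Re$, then $\|e\times h\|$ is conserved. For a spherical body, $\dot h=\tau$, and if $0\notin\operatorname{Int}\mathcal T$ some nonzero linear function of $h$ is nondecreasing. ∎

### Proof of Lemma 2

Write $\sigma=\sigma_{\mathcal W}$ and $n_{k_0}(\varphi)=-k_0e_1+n^\perp(\varphi)$, so that $n^\perp(\varphi+\pi)=-n^\perp(\varphi)$. The function

$$
g_\varphi(s)=\sigma\big(-k_0e_1+sn^\perp(\varphi)\big)+\sigma\big(-k_0e_1-sn^\perp(\varphi)\big)
$$

is convex and even, hence nondecreasing for $s\ge0$. Moreover,

$$
g_\varphi(0)=2k_0\sigma(-e_1),\qquad \int_0^\pi g_\varphi(1)\,d\varphi=2\pi\Phi_{\mathcal W}(k_0)\le0.
$$

We first show that $\beta:=-\sigma(-e_1)>0$. Otherwise $g_\varphi(1)\ge g_\varphi(0)\ge0$, and by continuity both vanish for every $\varphi$. Then some $w^*\in\mathcal W$ has $w_1^*=0$. The two numbers $\sigma(-k_0,0,\pm1)$ are at least $\pm w_3^*$, and their sum is $g_{\pi/2}(1)=0$. They therefore equal $\pm w_3^*$, which gives

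$$
|w_3-w_3^*|\le k_0w_1\le w_1\qquad\text{for all }w\in\mathcal W.
$$

Depending on the sign of $w_3^*$, either $w_1+w_3\ge0$ or $w_1-w_3\ge0$ throughout $\mathcal W$. This contradicts Condition 1.

A state with $\xi_1>0$ and $B>0$ has the form (7), with $B=\lambda^2(k_0^2-k^2)$. Thus $k<k_0$ and $\lambda^2\ge B$. Every input satisfies

$$
\dot B\ge-2\sigma\big(-k_0^2\xi_1,\ (1-k_0^2)\xi_2,\ \xi_3\big).
$$

Integrate over one revolution. Since $\sigma$ is Lipschitz, (12) allows us to replace $\xi$ by $\xi^\circ$ at a cost $O(\lambda^{-2})$. With $dt=d\varphi/(\lambda\Delta_k)$ we obtain

$$
B(\xi(t_*))-B(\xi(0))\ge-2k_0\int_0^\pi g_\varphi\Big(\frac{k\Delta_{k_0}}{k_0\Delta_k}\Big)d\varphi-\frac C{\lambda^2}.
$$

As $\Delta_{k_0}\le\Delta_k$, the integrand is at most $\frac{k}{k_0}g_\varphi(1)+(1-\frac k{k_0})g_\varphi(0)$. The integral is therefore at most $-2\pi\beta(k_0-k)$. Using $k_0-k\ge B/(2k_0\lambda^2)$ gives

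$$
B(\xi(t_*))-B(\xi(0))\ge\frac{2\pi\beta B(\xi(0))-C}{\lambda^2}.
$$

If $B_0$ is large and $B(\xi(0))\ge B_0$, the right side is at least $\lambda^{-2}$. Within the revolution, $B$ changes by at most $C<B_0$. So $B$, and with it $\xi_1$, stays positive, and the argument can be repeated. By (13), the revolutions cover all $t\ge0$ and $B\to\infty$. ∎

### Proof of Lemma 3

Let $\mathcal D=\operatorname{span}(\mathcal T-\mathcal T)$. Since $Q(\mathcal V)\subset\mathcal V$, the free orbit of every point of $\mathcal D$ lies in $\mathcal V$.

For a triaxial body, Condition 1 implies that the points of $\Lambda\mathcal D$ with $xz\ne0$ are dense in $\Lambda\mathcal D$. By (7) and the symmetries $\mathcal S$, the orbit of such a point spans $\mathbb R^3$ unless the point lies on $\mathbb Re_1$ or $\mathbb Re_3$. Hence $\mathcal V=\mathbb R^3$, or $\mathcal D$ is one of these two axes.

For an axisymmetric body, the points $b\in\mathcal D$ with $e\cdot b\ne0$ are dense. Their orbits are circles that span $\mathbb R^3$, unless $b\parallel e$. For a spherical body, $\mathcal D=\mathbb R^3$. Together with Condition 1, this proves the alternative.

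The Lie algebra of (2) contains the constant fields in $\mathcal D$. With constant fields $b,b'$ it also contains $[b,[b',Q+\tau]]=2Q(b,b')$. This gives the rank condition in case (a).

In case (b), take $\|e\|=1$ and write $h=se+\eta$ with $\eta\perp e$. Let $J^{-1}e=a_0e$, and let $A$ be the restriction of $J^{-1}$ to $e^\perp$. Then

$$
Q(h)=sL\eta+\eta\times A\eta,\qquad L\eta=e\times(A-a_0I)\eta. \tag{14}
$$

The vector $\eta\times A\eta$ is parallel to $e$. Since $A-a_0I$ is definite, $L^2=-\nu^2I$ for some $\nu>0$.

The affine hull of $\mathcal T$ contains a nonzero vector $\tau_\perp\perp e$. The Lie algebra contains $e$, $X=Q+\tau_\perp$ and $Z=[e,X]=L\eta$. Modulo multiples of $e$, we have $[Z,X]=-L\tau_\perp$ and $[Z,[Z,X]]=-\nu^2\tau_\perp$. These two fields and $e$ span $\mathbb R^3$ at every point. ∎

### Proof of Lemma 4

By Lemma 3 and (F3), it suffices to find a torque in $\operatorname{ri}\mathcal T$ with dense periodic points.

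For a spherical body, take $\tau=0$. For an axisymmetric body, take $\tau\in\operatorname{ri}\mathcal T$ with $e\cdot\tau=0$. In the notation of (14), $\dot s=0$ and $\dot\eta=sL\eta+\tau$, which is periodic for $s\ne0$.

For a triaxial body, take $w=be_2\in\operatorname{ri}\mathcal W$. Then $K$ is conserved. For $K\neq0$, the variable $\theta=\frac12\log|x/z|$ satisfies $\dot\theta=y$ and $\ddot\theta=b-2|K|\sinh2\theta$. The potential $|K|\cosh2\theta-b\theta$ is strictly convex and proper, so all these motions are periodic. ∎

### Proof of Lemma 5

Write $w^{0+}=(0,b,a)$ in the coordinates $(x,y,z)$, with $a>0$. This input preserves the plane $x=0$. On that plane, $\zeta=-z$ satisfies

$$
\dot\zeta=-y\zeta-a,\qquad \dot y=\zeta^2+b.
$$

Let $\mathcal N$ be the Borel set of initial points for which $\zeta(t)>0$ for all $t\ge0$. We claim that $\mathcal N$ has area zero.

First, $y\le y_*:=|b|^{3/2}/a$ along every solution in $\mathcal N$. Indeed, suppose that $y>y_*$ at some time. While $y>0$ we have $\dot\zeta\le-a$. The variable $y$ decreases only when $\zeta<\sqrt{|b|}$, so it does so for a time at most $\sqrt{|b|}/a$, and at a rate at most $|b|$. Thus $y$ stays positive and $\zeta$ reaches zero, a contradiction.

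Let $\mathcal N_0$ be the intersection of $\mathcal N$ with a disc. For solutions starting in $\mathcal N_0$ and $t\ge1$,

$$
\int_0^t\zeta^2=y(t)-y(0)-bt\le Ct.
$$

Hölder's inequality then gives $\int_0^t\zeta^{-1}\ge t/C$. Put $Y(t)=\int_0^ty$ and $g=\zeta e^Y>0$. Since $\dot g=-ae^Y=-ag/\zeta$,

$$
a\int_t^{t+1}e^{Y}\le g(t)\le Ce^{-t/C}.
$$

The planar flow has Jacobian $e^{-Y(t)}$. By (6), it maps $\mathcal N_0$ into a disc of radius $Ct$, so $\int_{\mathcal N_0}e^{-Y(t)}\le Ct^2$. By the Cauchy–Schwarz inequality,

$$
\operatorname{area}(\mathcal N_0)^2\le\Big(\int_t^{t+1}\!\!\int_{\mathcal N_0}e^{Y}\Big)\Big(\int_t^{t+1}\!\!\int_{\mathcal N_0}e^{-Y}\Big)\le Ct^2e^{-t/C}\longrightarrow0.
$$

This proves the claim. So almost every point of the half-plane $\{x=0,z<0\}$ can be steered to $\mathcal P$. By the mirror map, the same holds for $\{z=0,x<0\}$.

In each open wedge other than $\operatorname{Int}\mathcal P$, apply the input from (9) whose signs are opposite to those of $(x,z)$. By (6), $\frac d{dt}|K|\le-2\sqrt{|w_xw_z|\,|K|}$. The state therefore reaches $\mathcal P$ or one of the two half-planes in finite time.

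Consequently, the states that cannot reach $\mathcal P$ lie on the backward orbits of two planar null sets under three smooth flows. They form a null set in $\mathbb R^3$. By Lemma 3 and (F2), every state can be steered out of this null set. ∎

### Proof of Lemma 6

*Step 1: near the boundary.* We show that there is $\delta>0$ with the following property. Every state in $\operatorname{Int}\mathcal P$ with $\rho=\rho_0$ sufficiently large and $K\le\delta\rho_0^2$ can be steered to a point of $\partial\mathcal P$ with $\rho\ge\rho_0/3$.

Write $x=\sqrt Ke^{\theta}$ and $z=\sqrt Ke^{-\theta}$, so that $\xi_1=2\sqrt K\cosh\theta$. Use the feedback $w(\theta)$ that equals $w^{-+}$ for $\theta\le-1$, equals $w^{+-}$ for $\theta\ge1$, and is affine in between. By the signs in (9), there are $c,N>0$ such that, for all $\theta$,

$$
\frac d{dt}\sqrt K=\tfrac12\big(w_xe^{-\theta}+w_ze^{\theta}\big)\le-2c\cosh\theta+N\operatorname{sech}^2\theta. \tag{15}
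$$

Apply this feedback as long as

$$
\rho_0/2<\rho<2\rho_0,\qquad 0<K<4\delta\rho_0^2,\qquad \xi_1>N'/\rho_0, \tag{16}
$$

where $N'$ is chosen below.

Let $\chi=\xi_2\xi_3/\xi_1=y\tanh\theta$. By (4),

$$
\dot\chi=y^2\operatorname{sech}^2\theta-\xi_3^2+\nabla\chi\cdot w\ \ge\ \frac{\rho_0^2}4\operatorname{sech}^2\theta-\xi_1^2-\frac{C\rho_0}{\xi_1}.
$$

Here we used $y^2\ge\rho^2-\xi_1^2$ and $\xi_1^2\operatorname{sech}^2\theta+\xi_3^2=\xi_1^2$. Under (16) we also have $\xi_1^2\le C\sqrt\delta\,\rho_0^2\cosh\theta$. Together with (15), the function $V=\sqrt K-4N\chi/\rho_0^2$ satisfies

$$
\dot V\le-2c\cosh\theta+CN\sqrt\delta\cosh\theta+CN/N'\le-c,
$$

once $\delta$ is small and $N'$ is large.

Since $|V-\sqrt K|\le8N/\rho_0$, it follows that

$$
\sqrt{K(t)}+ct\le\sqrt\delta\,\rho_0+16N/\rho_0
$$

while (16) holds. For large $\rho_0$, the upper bound on $K$ in (16) is therefore not attained, and (16) lasts at most $2\sqrt\delta\rho_0/c$. If $\delta$ is small, (6) shows that the bounds on $\rho$ are not attained either. So the state reaches $K=0$, in which case we are done, or it reaches or starts in the set $\xi_1\le N'/\rho_0$.

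In the latter case $0<x,z\le N'/\rho_0$ and $|y|\ge\rho_0/2-1$. By the mirror map, assume $y>0$, and apply $w^{+-}$. Over a time $O(1/\rho_0)$, the variables $x,z$ remain $O(1/\rho_0)$, $x$ remains positive, and $y$ changes by $O(1/\rho_0)$. While $z>0$ we have $\dot z\le-|w_z^{+-}|$, so $z$ reaches zero within such a time. This completes Step 1.

*Step 2: crossing the wedge.* Choose $\bar k<1$ such that $k\ge\bar k$ implies $K\le\delta\rho^2$. The component $w_3=w_x-w_z$ is not constant on $\mathcal W$, by (9). Pairing $\varphi$ with $\varphi+\pi$ in (8) then shows $\Phi_{\mathcal W}(0)>0$. By Condition 2 and continuity, $\Phi_{\mathcal W}$ has a positive minimum on $[0,\bar k]$.

Start a revolution at $(\lambda,k,\varphi_0)$ with $k\le\bar k$, where $\varphi_0$ is arbitrary if $k=0$. Choose a measurable input that maximizes $n_k(\varphi(t))\cdot w$, with $\varphi(t)$ the angle of the free motion. The function

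$$
\ell(\xi)=\frac{\xi_2\cos\varphi_0+\xi_3\sin\varphi_0}{\sqrt{\xi_1^2+\xi_2^2}}
$$

is smooth on $\operatorname{Int}\mathcal P$, homogeneous of degree zero, and at most $k(\xi)$. At the initial point it has value $k$ and gradient $(\Delta_k/\lambda)n_k(\varphi_0)$.

The covector $(\Delta_k/\lambda)n_k(\varphi(t))$ solves the adjoint equation along $\xi^\circ$. For $k>0$ this holds because it is the gradient of a first integral, and for $k=0$ it follows by continuity. Hence

$$
\nabla\ell\cdot\xi^1(t_*)=\int_0^{t_*}\frac{\Delta_k}\lambda\,n_k\cdot w\,dt=\frac{2\pi\Phi_{\mathcal W}(k)}{\lambda^2}.
$$

By (12), $k$ increases by at least this amount minus $O(\lambda^{-4})$. So there are $c',C'>0$ such that, for large $\lambda$, the revolution increases $k$ by at least $c'\lambda^{-2}$ and changes $\log\lambda$ by at most $C'\lambda^{-2}$.

Repeat this while $k\le\bar k$. The quantity $\log\lambda+C'k/c'$ does not decrease from one revolution to the next. Thus $\lambda$ stays above $e^{-C'/c'}$ times its initial value, and the estimates remain valid if that value is large. By (13), $k$ exceeds $\bar k$ after finitely many revolutions. By (12), the state is then still in $\operatorname{Int}\mathcal P$.

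Finally, take any state in $\mathcal P$. The input $w^{++}$ moves it into $\operatorname{Int}\mathcal P$ and gives $\dot K\ge2\sqrt{w_xw_zK}$. It therefore makes $\lambda^2\ge4K$ as large as desired. Step 2 followed by Step 1 proves the lemma. ∎

### Proof of Lemma 7

It suffices to prove the following claim: if arbitrarily distant points of the face $\{x=0,z\ge0\}$ are reachable, then $(0,y,0)$ is reachable for all large $y>0$. The mirrored claim concerns the other face and $y<0$. Since the $y$-axis lies in both faces, the conclusion of either claim supplies the hypothesis of the other.

*Step 1: drifting along the axis.* Apply $w^{0+}=(0,b,a)$, which preserves the face. With $y=\rho\cos\vartheta$, $z=\rho\sin\vartheta$ and $\vartheta\in[0,\pi]$,

$$
\dot\vartheta=-\rho\sin\vartheta+(a\cos\vartheta-b\sin\vartheta)/\rho.
$$

Let $\mathcal H=\{x=0,\ y>0,\ 0\le\rho z\le2a\}$. For large $\rho$, points of the face outside $\mathcal H$ satisfy

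$$
\dot\vartheta\le-\tfrac18(\rho\sin\vartheta+a/\rho).
$$

For $y\le0$ this follows from $\cos\vartheta\le\sin\vartheta-1$, and for $y>0$ from $\rho^2\sin\vartheta>2a$. A state with large $\rho=\rho_0$ therefore enters $\mathcal H$ within time $O(\rho_0^{-1}\log\rho_0)$, at a height $y_e\ge\rho_0/3$.

On the edge $\rho z=2a$ of $\mathcal H$, we have $\frac d{dt}(\rho z)=a\rho-2ay+O(1/\rho)$, which is negative for large $y$. So there is $y_0$ such that the state remains in $\mathcal H$ while $y\ge y_0$. There are two cases.

- If $b\ge0$, then $y$ is nondecreasing and tends to infinity. Indeed, bounded $y$ would give $\dot z\ge a-Cz$, and then $\dot y\ge z^2$ would eventually be bounded away from zero.
- If $b<0$, enlarge $y_0$ so that $z^2\le|b|/2$ on $\mathcal H\cap\{y\ge y_0\}$. Then $y$ decreases to $y_0$.

The reachable set thus contains continuous arcs in $\mathcal H$ on which $y$ covers $[y_e,\infty)$ or $[y_0,y_e]$, respectively. The height $y_e$ can be made arbitrarily large.

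*Step 2: landing on the axis.* Start in $\mathcal H$ at a large height $y=\mu$. Use $\bar x=\mu x$, $\bar y=y/\mu$, $\bar z=\mu z$ and the time $s=\mu t$. Then

$$
\bar x'=\bar y\bar x+w_x,\qquad \bar z'=-\bar y\bar z+w_z,\qquad \bar y'=\mu^{-2}w_y+\mu^{-4}(\bar z^2-\bar x^2),
$$

with initial values $\bar x=0$, $\bar y=1$ and $\bar z\in[0,2a]$.

Consider first the limit $\mu=\infty$, where $\bar y\equiv1$. Let $\alpha=w_x^{+-}>0$, $\beta=-w_z^{+-}>0$ and $z_*=\max(2a,w_z^{-+})$. Fix $\varepsilon\in(0,1)$ with $\varepsilon(z_*+\beta)\le\beta/2$, and use three phases.

1. Apply $w^{-+}$ for the fixed time after which $\bar x=-(1-\varepsilon)\alpha$. During this phase $\bar z\le z_*$.
2. Apply $w^{+-}$ until $\bar x=0$. Since $\bar x=-\alpha+\varepsilon\alpha e^s$, this takes time $\log(1/\varepsilon)$, and then $\bar z\le-\beta/2$.
3. Apply $w^{0+}$ until $\bar z=0$. During this phase $\bar x=0$ and $\bar z'=a-\bar z>0$.

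Both zero crossings are transversal. By the implicit function theorem and compactness of $[0,2a]$, the same procedure works for all large $\mu$, with crossing times continuous in the initial state. It ends exactly on the $y$-axis and changes $y$ by $O(1/\mu)$.

After enlarging $y_0$, we have a continuous function $E$ on $\mathcal H\cap\{y\ge y_0\}$, with $|E-y|\le1$, such that each point can be steered to $(0,E,0)$. By the intermediate value theorem on the arcs of Step 1, the reachable heights include $[y_e+1,\infty)$ or $[y_0+1,y_e-1]$. Since $y_e$ is arbitrarily large, the claim follows in both cases. ∎

### Proof of Lemma 8

The function $\kappa h$ makes (10) equal to $\kappa\tau$. The hypothesis is linear in $F$ and extends to all $\tau$ in the affine hull of $\mathcal T$. Subtracting two instances shows that $\partial_bF$ is constant for $b\in\mathcal T-\mathcal T$. We distinguish the cases of Lemma 3.

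*Case (a).* If $\partial_bF$ and $\partial_{b'}F$ are constant, applying $\partial_b\partial_{b'}$ to (10) gives

$$
2\,DF(h)\,Q(b,b')=-J^{-1}b\times\partial_{b'}F-J^{-1}b'\times\partial_bF.
$$

The derivative of $F$ along $Q(b,b')$ is thus also constant. Since $\mathcal V=\mathbb R^3$, we get $F=Gh+F_0$.

The linear terms of (10) give $F_0=0$, and the quadratic terms give $GQ(h)+J^{-1}h\times Gh=0$. Taking $h=e_i$ shows that $G=\operatorname{diag}(g_1,g_2,g_3)$. The identity then reads

$$
J_j(g_i-g_j)=J_l(g_i-g_l)\qquad\text{for }\{i,j,l\}=\{1,2,3\}.
$$

If $g_i$ is the median of the three numbers, the product of the two sides is nonpositive. Both therefore vanish, and $G=\kappa I$.

*Case (b).* Use the notation of (14). Here $F=sF_1+\psi(\eta)$ with $F_1$ constant. The coefficient of $s^2$ in (10) gives $e\times F_1=0$. After subtracting a multiple of $h$, we may assume $F_1=0$. For $\tau=\tau_\perp$, the remaining coefficients give

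$$
D\psi\,L\eta+a_0\,e\times\psi=0,\qquad D\psi\,\tau_\perp+A\eta\times\psi=\text{const}. \tag{17}
$$

We show that $\psi=0$.

Write $\psi=\psi_ee+\psi_\perp$. Identify $e^\perp$ with $\mathbb C$ so that $e\times$ is multiplication by $i$. Choose an invertible real-linear coordinate $\zeta:e^\perp\to\mathbb C$ with $\zeta(L\eta)=-i\nu\zeta(\eta)$.

By the first equation in (17), along $\dot\eta=L\eta$ the component $\psi_e$ is constant and $\psi_\perp$ rotates at the rate $-a_0$. The Taylor series in $\zeta,\bar\zeta$ therefore have the form

$$
\psi_e=g_0(|\zeta|^2),\qquad \psi_\perp=\zeta^jg_1(|\zeta|^2),\qquad j=a_0/\nu>0,
$$

where $g_1=0$ unless $j$ is an integer.

With $\zeta_0=\zeta(\tau_\perp)\ne0$, the $e^\perp$-component of the second equation in (17) is

$$
\zeta_0\zeta^{j-1}\big(jg_1+|\zeta|^2g_1'\big)+\bar\zeta_0\zeta^{j+1}g_1'-ig_0A\eta=\text{const}. \tag{18}
$$

Compare Fourier modes on the circles $|\zeta|=\text{const}$. The function $A\eta$ is a nonzero linear combination of $\zeta$ and $\bar\zeta$. For integer $j$, the mode $j+1\ge2$ gives $g_1'=0$. So $g_1$ is constant in all cases, and the modes $\pm1$ show that $g_0$ is constant too.

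The $e$-component of the second equation in (17) now says that $e\cdot(A\eta\times\psi_\perp)$ is constant. It vanishes at $\eta=0$, so $\psi_\perp\parallel A\eta$.

Suppose that $g_1\ne0$. Then $A\eta$ also turns at the rate $-a_0$ along $\dot\eta=L\eta$. Let $a_1,a_2>0$ be the eigenvalues of $A$. On its two eigendirections, the turning rate $e\cdot(A\eta\times AL\eta)/\|A\eta\|^2$ equals $a_2(a_1-a_0)/a_1$ and $a_1(a_2-a_0)/a_2$. Setting both equal to $-a_0$ gives

$$
a_1a_2=a_0(a_2-a_1)=a_0(a_1-a_2),
$$

which is impossible. Hence $g_1=0$, and (18) gives $g_0=0$. ∎

### Proof of Theorem 1

Necessity follows from Lemma 1, and from Lemma 2 applied to each set $S\mathcal W$. For sufficiency, Lemma 4 leaves only the setting of Sec. IV-C.

Let $\xi,\xi'$ be two states. By Lemmas 5–7, for large $y$ the state $\xi$ can be steered to $(0,y,0)$, and $-\xi'$ can be steered to $(0,-y,0)$. By (3), $(0,y,0)$ can be steered to $\xi'$. Thus (2) is controllable. ∎

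### Proof of Theorem 2

Detumblability is clearly necessary. Since $\frac d{dt}(mv-\kappa Rh)=R(f-\kappa\tau)$, so is the second condition.

Assume both conditions. Then (2) is controllable, and Condition 1 holds by Lemma 1. We first omit the position and consider the state $(h,R,v)$. Regard $(R,v)$ as an element of $SE(3)$. The left action $(R,v)\mapsto(R_0R,R_0v+v_0)$ commutes with the dynamics. Write $o_v=(0,I,v)$ and $o=o_0$.

*Step 1: the rank condition holds at $o$.* Let $\mathcal O$ be the orbit of $o$ from (F1). By Lemma 3, its projection onto $h$ is a submersion.

A generator of the left action is invariant under the flows of the system. If it is tangent to $\mathcal O$ at one point, it is therefore tangent everywhere. These generators form a subalgebra $\mathfrak g\subset\mathfrak{se}(3)$. They span the kernel of the submersion at each point, because the action is simply transitive on each set $\{h=\text{const}\}$. We must show that $\mathfrak g=\mathfrak{se}(3)$.

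Suppose not, and write the elements of $\mathfrak g$ as pairs $(\Omega,b)$ of rotation and translation parts. There is a nonzero pair $(n,\epsilon)\in\mathbb R^3\times\{0,1\}$ such that

$$
\Omega\times n+\epsilon b=0\qquad\text{for all }(\Omega,b)\in\mathfrak g. \tag{19}
$$

To see this, note that the rotation parts form a subalgebra of $\mathfrak{so}(3)$. If it is proper, it has dimension at most one, and we take a common axis $n$ and $\epsilon=0$. Otherwise the pure translations in $\mathfrak g$ form a proper rotation-invariant subspace, which is zero. Then $\mathfrak g$ is the graph of a cocycle $\mathfrak{so}(3)\to\mathbb R^3$. By Whitehead's lemma this cocycle has the form $b=-\Omega\times n$, and we take $\epsilon=1$.

The derivative of $R^T(\epsilon v-n)$ along the generator $(\Omega,b)$ is $R^T(\Omega\times n+\epsilon b)$. By (19), near $o$ in $\mathcal O$ we thus have $R^T(\epsilon v-n)=F(h)$ for an analytic function $F$. Differentiating along (1) shows that (10) equals $\epsilon f/m$ for every $(f,\tau)\in\mathcal U$.

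Lemma 8 gives $F=\kappa h$ and $\epsilon f=m\kappa\tau$. For $\epsilon=0$ this contradicts $F(0)=-n\ne0$. For $\epsilon=1$ it contradicts the hypothesis on $\mathcal U$.

*Step 2: attitude and velocity.* This step follows the idea of [16]. Let $\Sigma$ be the set of $g\in SE(3)$ such that $o$ can be steered to $(0,g)$. By left invariance, $\Sigma$ is a semigroup.

By (F2), the reachable set from $o$ contains $\{h_1\}\times\mathcal G$ for some $h_1$ and some nonempty open set $\mathcal G\subset SE(3)$. An input that steers $h_1$ to $0$ acts on $\mathcal G$ by a right translation. Hence $\operatorname{Int}\Sigma\neq\emptyset$.

The rotation parts of $\operatorname{Int}\Sigma$ form a nonempty open subsemigroup of $SO(3)$. It contains an element of finite order, hence a neighborhood of $I$, and so it equals $SO(3)$. In particular, $\Sigma$ contains a ball of translations, with some center $b$ and radius $\delta>0$.

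Choose $R_0\in SO(3)$ with $R_0b=-b$, and elements $g,g'\in\Sigma$ with rotation parts $R_0$ and $R_0^{-1}$. Write $gg'=(I,b_0)$. Then $g\,(I,b')\,g'=(I,b_0+R_0b')$. For every $N\ge1$, the translations in $\Sigma$ thus include the balls of radius $N\delta$ about $Nb$ and about $b_0-Nb$. They also include their sum, the ball of radius $2N\delta$ about $b_0$.

It follows that $\Sigma=SE(3)$. Together with controllability of (2), this gives controllability in $(h,R,v)$.

*Step 3: position.* Fix an input of duration $t_1>0$ that steers $o$ to itself, and let $q_1$ be the resulting displacement of $p$. Started at $o_v$, it returns to $o_v$ with displacement $q_1+t_1v=t_1(v-v_*)$, where $v_*=-q_1/t_1$.

Follow the input from (F2) by a fixed input that ends at $o_{v_*}$. A fixed input acts as a diffeomorphism. By the implicit function theorem, the durations in (F2) can therefore be varied continuously with $v$ so as to steer $o$ to $o_v$, for all $v$ in a closed ball about $v_*$.

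After shrinking the ball, we obtain in the same way inputs that steer $o$ to $o_{-v}$. By left invariance, they steer $o_v$ to $o$. The total displacement $q_0(v)$ of the outward and return legs is continuous in $v$.

Insert $N$ copies of the fixed loop between the two legs. This steers $o$ to itself with displacement $q_0(v)+Nt_1(v-v_*)$. Given $q\in\mathbb R^3$, the map

$$
v\mapsto v_*+\frac{q-q_0(v)}{Nt_1}
$$

sends the ball into itself for large $N$. By Brouwer's theorem it has a fixed point, which realizes the displacement $q$.

To join two states of (1), steer $(h,R,v)$ to $o$, insert the required displacement, and steer $(h,R,v)$ to its target.

The last statement follows from (F4). Every extreme point of a thruster input set is produced with each working thruster at $0$ or $f^{\max}$. ∎

### Proof of Corollary 1

The group $\mathcal S$ exchanges the axes $1$ and $3$, so we may assume $j=3$. Then $\mathcal W=\{(\beta,b,s):|s|\le\bar\mu\}$, where $|\beta|/\bar\mu$ is the ratio in (11).

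The second and third components of $n_k$ have mean zero, and

$$
\frac1{2\pi}\int_0^{2\pi}\frac{|\sin\varphi|}{\Delta_k}\,d\varphi=\frac2\pi\,\frac{\arcsin k}k.
$$

Two of the four fluxes are therefore $\bar\mu\frac2\pi\frac{\arcsin k}{k}\mp\beta k$, and the other two equal $\bar\mu k>0$. Condition 2 becomes

$$
\frac{|\beta|}{\bar\mu}<\frac2\pi\,\frac{\arcsin k}{k^2}\qquad\text{for all }k\in(0,1).
$$

The right side diverges as $k\to0$ and increases to $1$ near $k=1$. Its minimum is thus attained in $(0,1)$ and is less than $1$. The substitution $k=\sin(\theta/2)$ identifies this minimum as $\alpha_{\rm GW}$.

Condition 1 is equivalent to $|\beta|<\bar\mu$ and $(\beta,b)\neq0$. Theorem 1 gives the result. ∎

### Proof of Corollary 2

With one working thruster and no other thrust, $\mathcal T=\{sb:0\le s\le1\}$ for some $b$. No linear function takes both signs on this set, so Condition 1 fails.

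For a nonspherical body, choose $b$ such that the segment $\{sb:|s|\le\frac12\}$ satisfies Condition 1. Every $b$ outside finitely many planes and lines will do. Place a working thruster whose torque at full thrust is $b$, and a stuck thruster whose torque is $-b/2$. Then $\mathcal T$ is this segment, and the spacecraft is detumblable by Lemma 4.

The force of a single thruster is perpendicular to its torque. Hence the total force is perpendicular to $b$, and it is nonzero for some input. It is therefore not a fixed multiple of the torque, and Theorem 2 applies. ∎
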